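# Nonlinear Predictive Coding Networks at Large Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network by relaxing its activities on an energy and then changing the weights locally. Innocenti, Achour and Bogacz (2026) argued that *linear* PC networks have the same scalable parameterisations as backpropagation (BP), and compute the BP gradients when the width $N$ greatly exceeds the depth $L$. We prove nonlinear versions of both statements, for multi-layer perceptrons and residual networks with smooth activations. After any fixed number of training steps, the PC and BP weights differ by at most $L/N$ times a power of $\log N$, uniformly over $L\le N$. A lower bound shows that the rate $L/N$ cannot be improved. The energy is within $O(L/N)$ of the loss, with no logarithm, throughout the region that training can reach in bounded time. Convergence to BP requires neither a unique nor an exact activity equilibrium: a number of inference steps quadratic in the depth and independent of the width is enough.

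## 1 Introduction

Can a network that uses only local errors learn what BP would learn? PC is one of the main candidates (Rao & Ballard, 1999; Whittington & Bogacz, 2017). In a predictive coding network (PCN), each layer has its own prediction error. The activities first settle so as to reduce these errors, and the weights then change using quantities from adjacent layers.

Innocenti et al. (2026) studied this procedure as the network grows. For linear networks, they derived that PC and BP are stable and learn features under the same scalings, and that the two algorithms then agree when $N\gg L$. Their derivation is at a physics level of rigour and rests on a closed form for the equilibrated energy. They observed the same agreement in nonlinear models and named linearity as the main limitation of their theory.

For nonlinear networks there is no closed form, and the energy need not be convex in the activities. Depth adds a further obstacle. Residual branches scaled by $L^{-1/2}$ are stable because independent layers partly cancel, whereas inference and learning make every layer depend on all the others. This leads to our question:

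***Does nonlinear PC follow BP during training at large width and depth, and how wide must the network be?***

We show that it does, and that the required width is linear in the depth up to logarithmic factors. After the background (§2), we characterise the scalable parameterisations (§3), state the convergence results (§4) and treat finite inference (§5). Limitations are discussed in §6. Related work and all proofs are in Appendix A.

### 1.1 Summary of contributions

- For nonlinear multi-layer perceptrons (MLPs) and residual networks, PC and BP have the same stable feature-learning parameterisations (Theorem 1).
- Under these parameterisations, the two training trajectories stay within $(L/N)(\log N)^C$ of each other (Theorem 2). This covers multiple outputs and the cross-entropy loss.
- The energy converges to the loss at rate $L/N$, uniformly over a ball large enough to contain feature learning (Theorem 3). For linear networks, the gradients do too.
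- The rate $L/N$ is optimal for both energies and gradients (Theorem 4).
- Gradient descent on the activities reaches accuracy $\varepsilon$ in $O(L^2/\varepsilon^2)$ steps (Proposition 1).

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm. For activity and parameter vectors, $|v|=\|v\|/\sqrt N$. Further notation is in §A.1.

### 2.1 Predictive coding networks

Fix inputs $x_1,\dots,x_P$ and per-example losses $l_\mu$. Consider a network with hidden states $h_0,\dots,h_L\in\mathbb R^N$, layer maps $h_\ell=\Phi_\ell(h_{\ell-1})$ and output $f(h_L)$. Our $L$ counts hidden-to-hidden blocks, so it is two less than in Innocenti et al. (2026).

**PC energy.** Activities $z=(z_0,\dots,z_L)$ have errors $e_0=z_0-h_0$ and $e_\ell=z_\ell-\Phi_\ell(z_{\ell-1})$. Their energy is
$$
\mathcal F_\mu(z,\theta)=\frac12\sum_{\ell=0}^L\|e_\ell\|^2+l_\mu(f(z_L)).\tag{1}
$$
The BP loss $\mathcal L(\theta)$ is the average over examples of $\mathcal F_\mu(h,\theta)$. The equilibrated energy $\mathcal F^*(\theta)$ is the average of $\min_z\mathcal F_\mu(z,\theta)$.

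**PC inference and learning.** For $0\le\varepsilon\le1$, we call $z$ an *$\varepsilon$-equilibrium* if
$$
\mathcal F_\mu(z,\theta)\le\mathcal F_\mu(h,\theta),\qquad \|\nabla_z\mathcal F_\mu(z,\theta)\|\le\varepsilon/\sqrt{NL}.
$$
Global minimisers exist by coercivity in $e$, and are $0$-equilibria. PC selects an $\varepsilon$-equilibrium $z_\mu$ for each example and descends the average of $\nabla_\theta\mathcal F_\mu(z_\mu,\theta)$. Our upper bounds hold for every such selection.

### 2.2 General parameterisation

We add an activation function to the parameterisation of Innocenti et al. (2026):
$$
h_0=N^{-a_0}W_0x,\qquad h_\ell=\varsigma h_{\ell-1}+L^{-\alpha}N^{-a_\ell}W_\ell\,\phi(h_{\ell-1}),\qquad f=\gamma^{-1}N^{-a_{L+1}}W_{L+1}h_L .\tag{2}
$$
The entries of $W_\ell$ are initialised independently from $\mathcal N(0,N^{-b_\ell})$. The output scale is $\gamma=\gamma_0N^d$ and the learning rate is $\eta=\eta_0\gamma^2N^{-c}$. We treat two architectures.

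- **MLPs:** $\varsigma=0$, $\alpha=0$ and $L$ is fixed.
- **Residual networks:** $\varsigma=1$ and $1\le L\le N$. The residual blocks share their exponents.

**Standing assumptions.** The activation $\phi$ is non-constant and $C^3$, with bounded first three derivatives. Examples are the identity, tanh, softplus, GELU and SiLU. Each loss is non-negative and $C^2$ with bounded Hessian, as for the squared error and softmax cross-entropy. The dataset, the input and output dimensions, $\eta_0$ and $\gamma_0$ are fixed.

### 2.3 Width- and depth-aware parameterisations for BP

The forward pass at initialisation does not depend on the learning algorithm. We therefore impose the usual forward-stability constraints throughout:
$$
2a_0+b_0=0,\qquad 2a_\ell+b_\ell=1\ \ (\ell\ge1),\qquad \alpha\ge\tfrac12\ \text{ for residual networks}.\tag{3}
$$

The remaining desiderata concern learning (Yang & Hu, 2021; Bordelon & Pehlevan, 2022). To make them precise, take scalar output and the loss $\frac12(f-y)^2$ on one example with $x\ne0$ and $y\neq0$. Dots denote time derivatives at initialisation, when the weights move with velocity $-\eta$ times the algorithm's gradient.

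> **Desideratum 1 (predictions).** Each group of weights contributes $\Theta(1)$ to $\dot f$. In an MLP, each layer is a group. In a residual network, the groups are the input layer, the readout, and all residual branches together.
>
> **Desideratum 2 (features).** Both $\min_\ell|\dot h_\ell|$ and $\max_\ell|\dot h_\ell|$ are $\Theta(1)$.

Here $X=\Theta(1)$ means that $X$ and $1/X$ are bounded in probability as $N\to\infty$. For residual networks, this is required along every sequence of depths satisfying $L\le N^{1-\nu}$ for some $\nu>0$.

## 3 Width- and Depth-aware Parameterisations for Nonlinear PC

Our first result removes linearity from Theorems 1 and 2 of Innocenti et al. (2026).

> **Theorem 1 (Stable feature-learning parameterisations for nonlinear PCNs).** Consider the networks (2) under the constraints (3), with PC activities at any global minimiser of the energy. PC satisfies Desiderata 1 and 2 if and only if
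> $$b_0=\dots=b_{L+1}=c,\qquad d=\tfrac12,\qquad \alpha=\tfrac12\ \text{ for residual networks}.\tag{4}$$
> The same condition is necessary and sufficient for BP.

The proof is in §A.7. Inference changes the scalar output error that drives learning, but asymptotically leaves the other factors in the updates unchanged. This scalar cancels in the ratio of feature speed to prediction speed, so that ratio forces $d=1/2$ for both algorithms.

After rescaling the weights, every solution of (3)–(4) is the *mean-field parameterisation*. Its parameters $\theta=(U,W_1,\dots,W_L,V)$ have a standard Gaussian initial value $\theta^0$, and
$$
h_0=Ux,\quad h_\ell=\varsigma h_{\ell-1}+B_\ell\phi(h_{\ell-1}),\quad B_\ell=\frac{W_\ell}{\sqrt{NL}},\quad f=\frac{Vh_L}{\gamma_0N},\quad\eta=\eta_0\gamma_0^2N.\tag{5}
$$
For MLPs, we have absorbed the constant $\sqrt L$ into $\phi$.

> ***Takeaway 1.** Smooth nonlinearities do not change which of these parameterisations scale with PC.*

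## 4 PC Convergence to BP for Nonlinear Networks

From now on we use (5). Let $G^{\rm BP}$ and $G^{\rm PC}$ be $N$ times the weight gradients of the two algorithms. A training step is then $\theta\mapsto\theta-\eta_0\gamma_0^2G$. In the norm $|\cdot|$, feature learning takes place at scale one.

"With overwhelming probability" means with probability $1-O(N^{-p})$ for every $p$. For residual networks, all constants and probability bounds are uniform over $1\le L\le N$. For MLPs, they may depend on the fixed depth.

### 4.1 Convergence of training trajectories

> **Theorem 2 (Nonlinear PC follows BP).** Fix $T$. Run PC with $\varepsilon$-equilibria and BP for $T$ gradient steps, from the same initialisation and with the same predetermined batches. There is a constant $C$ such that, with overwhelming probability,
> $$\max_{t\le T}\Big(|\theta^t_{\rm PC}-\theta^t_{\rm BP}|+|G^{\rm PC}(\theta^t_{\rm PC})-G^{\rm BP}(\theta^t_{\rm PC})|\Big)\le(\log N)^C\Big(\frac LN+\varepsilon\Big).$$
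> The same bound holds for the differences between the features and between the predictions of the two networks, uniformly over any fixed bounded set of inputs.

The proof has two main parts. First, all layer-to-layer Jacobians stay bounded, even under perturbations chosen with full knowledge of the initial weights (§A.3–A.4). It follows that inference moves the activities by only $O(L/N)$.

A small displacement could still change the gradient greatly if a few neurons carried most of the backward signal. The second part shows that this does not happen along the BP trajectory (§A.5).

### 4.2 Bounds that hold for any optimiser

> **Theorem 3 (Uniform convergence).** Fix $R$. With overwhelming probability, every $\theta$ with $|\theta-\theta^0|\le R$ satisfies
> $$0\le\mathcal L(\theta)-\mathcal F^*(\theta)\le C\frac LN,\qquad |G^{\rm PC}|+|G^{\rm BP}|\le C,$$
> $$|G^{\rm PC}-G^{\rm BP}|\le C\Big(\varepsilon+\frac LN+\|\phi''\|_\infty\frac{L^{3/2}}{\sqrt N}\Big).$$

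Gradient flow on $\mathcal L$, or on $\mathcal F^*$ when it is differentiable, obeys $|\theta^t-\theta^0|^2\le\eta_0\gamma_0^2\,t\,\mathcal L(\theta^0)$ by energy dissipation and Cauchy–Schwarz. Theorem 3 therefore covers any bounded time interval.

For linear networks $\phi''=0$. The theorem then gives Corollaries 1 and 2 of Innocenti et al. (2026) with an explicit rate, in the whole range $L/N\to0$.

### 4.3 The rate is optimal

> **Theorem 4 (Lower bound).** Take scalar output, squared loss, non-zero targets and activities at global minimisers. There is $c_0>0$ such that, with probability tending to one,
> $$\mathcal L(\theta^0)-\mathcal F^*(\theta^0)\ge c_0\frac LN,\qquad |G^{\rm PC}(\theta^0)-G^{\rm BP}(\theta^0)|\ge c_0\frac LN .$$

When $L/N$ tends to a constant in $(0,1]$, PC updates thus remain bounded but differ from BP's from the first step.

> ***Takeaway 2.** Up to logarithmic factors, the ratio of depth to width determines how closely nonlinear PC follows BP.*

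## 5 Practical PCNs with Finite Inference

In practice, inference starts at the forward pass and iterates $z\leftarrow z-\beta\nabla_z\mathcal F_\mu$. This procedure provably meets the equilibrium condition used above.

> **Proposition 1 (Inference cost).** Fix $R$. There are $\beta_0,C>0$ such that, with overwhelming probability, the following holds for all $|\theta-\theta^0|\le R$, $\beta\le\beta_0$ and $\varepsilon\in(0,1]$. One of the first $\lceil CL^2/(\beta\varepsilon^2)\rceil$ inference iterates is an $\varepsilon$-equilibrium.

Suppose that inference runs for $K\ge CL^2/\beta$ steps and keeps the iterate with the smallest activity gradient. The error in Theorem 2 is then at most $L/N+L/\sqrt{\beta K}$, times a power of $\log N$.

> ***Takeaway 3.** The inference budget needed to follow BP is at most quadratic in the depth, up to logarithmic factors.*

## 6 Discussion

### 6.1 Summary and implications

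The theory of Innocenti et al. (2026) assumed linear networks and exact inference. We removed the first assumption from the characterisation of parameterisations, and both assumptions from convergence to BP. We also compared whole training trajectories and found the optimal rate up to logarithms.

These results support the alignment that those authors observed for tanh networks. They also identify depth proportional to width as a regime in which mean-field PC has bounded updates and remains distinct from BP.

### 6.2 Limitations and future directions

**Logarithms and training time.** For nonlinear gradients, we do not settle the window in which $N/L$ diverges more slowly than $(\log N)^C$. The exponent $C$ in Theorem 2 depends on $T$. For nonlinear gradient flow, our gradient bound comes from Theorem 3 and requires $N\gg L^3$.

**Other models.** The proofs do not cover ReLU, attention or normalisation layers. Other optimisers are covered only by Theorem 3, while their iterates remain in its ball.

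## A Appendix

### A.1 General notation

Throughout, $N$ is large and $C$ may change from line to line. In upper bounds, constants depend on $\phi$ only through bounds on $\phi(0)$ and on its first three derivatives. We write $X\lesssim Y$ for $X\le(\log N)^CY$.

For scalars, $|\cdot|$ is the absolute value. For square matrices, $\|\cdot\|$ is the operator norm, except when they are viewed as parts of a parameter vector. We set $\langle u,v\rangle=u\cdot v/N$ and $|e|_1=\sum_\ell|e_\ell|$. The function $\rho(\tau)=\sqrt{\tau\log(3+1/\tau)}$ is increasing.

**Variation norm.** For a path $v=(v_0,\dots,v_L)$ in a normed space, define
$$
\|v\|_{\rm var}=\max_\ell\|v_\ell\|+\max_{\ell_0<\ell_1<\cdots}\Big(\sum_j\|v_{\ell_{j+1}}-v_{\ell_j}\|^2\Big)^{1/2}.
$$
The second term is the 2-variation. For a path in $\mathbb R^N$, $v_{\cdot i}$ is the path of its $i$th coordinate. We use three facts.

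- **(V1)** $\sum_i\|v_{\cdot i}\|_{\rm var}^2\lesssim\|v\|_{\rm var}^2$.
- **(V2)** For a bilinear product of norm at most one, the path $\ell\mapsto\sum_{k\le\ell}u_{k-1}(v_k-v_{k-1})$ has norm $\lesssim\|u\|_{\rm var}\|v\|_{\rm var}$. The same holds with $u_k$ in place of $u_{k-1}$.
- **(V3)** For scalar paths, $\|uv\|_{\rm var}\le\|u\|_{\rm var}\|v\|_{\rm var}$, and $\|\psi(v)\|_{\rm var}\le C(1+\|v\|_{\rm var})$ for Lipschitz $\psi$.

To see these, extend paths constantly until their length is a power of two. Write $\Delta_Iv$ for the increment over a dyadic interval $I$. There are $O(\log N)$ dyadic scales, and every interval is a disjoint union of at most two dyadic intervals of each scale. Hence
$$
\|v\|^2_{\rm var}\lesssim\|v_0\|^2+\sum_I\|\Delta_Iv\|^2\lesssim\|v\|_{\rm var}^2.\tag{6}
$$
The middle expression is additive over coordinates, which gives (V1).

If $I^-$ and $I^+$ are the two halves of $I$, then
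$$
\sum_ku_{k-1}(v_k-v_{k-1})=u_0(v_L-v_0)+\sum_I\Delta_{I^-}u\,\Delta_{I^+}v .
$$
By Cauchy–Schwarz, this is $\lesssim\|u\|_{\rm var}$ times the 2-variation of $v$. Using $u_k$ adds $\sum_k(u_k-u_{k-1})(v_k-v_{k-1})$, which obeys the same bound. Applying this on each interval of a partition and summing squares gives (V2). Fact (V3) follows from the definition.

### A.2 Related work

**Correspondences between PC and BP.** For a fixed network, BP arises when the output perturbs the activities infinitesimally (Whittington & Bogacz, 2017; Scellier & Bengio, 2017; Millidge et al., 2022). The same mechanism operates here. The difficulty is to control it uniformly in width and depth during training. Seely and Gould (2026) modify PC with Lagrange multipliers and prove convergence to the BP gradients for linear networks. They describe credit propagation in standard PC as diffusive, which is consistent with Proposition 1.

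**Scaling limits of PCNs.** Innocenti et al. (2026) is the closest work, and the ratio $L/N$ already appears in their linear energy. Innocenti et al. (2025) obtained convergence of the linear energy at initialisation. Ishikawa et al. (2024) derived width scalings for nonlinear PC from a perturbative analysis of one inference sweep and one update. Their results on equilibria concern linear networks.

**Scaling limits for BP.** The depth parameterisation is that of Yang et al. (2023) and Bordelon et al. (2023). Joint limits are known at initialisation (Hayou & Yang, 2023), during training for linear networks (Zhang & Hayou, 2026), and for $1/L$ branch scaling (Chaintron et al., 2026). Yao et al. (2025) obtain limiting nonlinear dynamics under non-degeneracy assumptions. Comparison with PC calls for a different kind of estimate, uniform over perturbations of a finite network.

**Proof techniques.** Lemma 1 combines chaining over perturbations, in the spirit of Davie (2007), with the sewing argument of rough path theory (Gubinelli, 2004). Fact (V2) is the discrete endpoint case of Young's (1936) inequality. Lemma 4 uses a finite-dimensional Gaussian change of variables of the kind studied by Ramer (1974).

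### A.3 Useful results for residual recursions

Fix $A\ge1$ and a power of two $n\le AN$. Let $M_1,\dots,M_n$ be independent $N\times N$ matrices. Each has i.i.d. centred Gaussian entries of variance at most $A/(nN)$, and zero variance is allowed. Put $M_{s,\ell}=\sum_{s<k\le\ell}M_k$.

A dyadic interval $I=\{s+1,\dots,s+\tau n\}$ has *left endpoint* $s$ and *length* $\tau$, and we write $M_I=M_{s,s+\tau n}$. A sequence is *predictable* if its $k$th term depends only on $M_1,\dots,M_{k-1}$. A statement holds *typically* if, for any prescribed $K$, it holds with probability at least $1-e^{-KN}$, with constants depending on $A$ and $K$.

We need three Gaussian estimates.

**(G1)** Let $u_k$ be predictable with $|u_k|\le1$, and let $\lambda\ge1$. Except with probability $e^{-\lambda N}$,
$$\max_{\ell\in I}\Big|\sum_{s<k\le\ell}M_ku_k\Big|\le C\sqrt{\tau \lambda}.$$
Indeed, for fixed $|v|=1$, the sums $\sum_k\langle v,M_ku_k\rangle$ form a martingale with conditionally Gaussian increments of total variance at most $A\tau/N$. Apply the exponential maximal inequality to each point of a $\frac12$-net of the sphere, of size at most $5^N$.

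**(G2)** Typically, $\|M_{s,\ell}\|\le C\sqrt{(\ell-s)/n}$ for all $s<\ell$. This is the standard norm bound for Gaussian matrices, with a union bound.

**(G3)** Typically, the following holds for every dyadic $I$, every $q\ge0$ and every $|v|\le1$. Let $I'$ range over the $2^q$ descendants of $I$ of generation $q$, each of length $\sigma$. The array $(M_{I'}v)_{I'}$ lies within Euclidean distance $C\sqrt{N\sigma}$ of the centred cube of half-side $C\sqrt{\sigma(q+1)}$.

To prove this, first fix $v$. The $2^qN$ entries are independent Gaussians of variance at most $A\sigma$. A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. The expected squared distance to the cube of half-side $\sqrt{2A\sigma(q+1)}$ is therefore at most $AN\sigma$. Distance is 1-Lipschitz, so Gaussian concentration permits a union bound over $I$, $q$ and a $\frac12$-net of the sphere. Finally, distance to a cube is convex, and the unit ball lies in twice the convex hull of the net.

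Call a map $\Psi:\mathbb R^N\to\mathbb R^N$ *admissible* if it is $A$-Lipschitz and $|\Psi(0)|\le A$. We study recursions
$$
v_\ell=v_{\ell-1}+M_\ell\Psi_\ell(v_{\ell-1})+\tilde e_\ell,\qquad |v_0|\le A,\qquad|\tilde e_\ell|\le\frac{A\,m_{\ell-1}}n,\tag{7}
$$
where $m_\ell=1+\max_{k\le\ell}|v_k|$ and each $\Psi_\ell$ is admissible. The maps, the initial value and the perturbations may depend on all the matrices.

**Lemma 1.** For each dyadic $I$, fix a list of at most $(2/\tau)^{AN}$ predictable sequences of admissible maps. Typically, the following holds for all solutions of (7) simultaneously. Suppose that the list of each $I$ contains a sequence $\Psi^I$ with
$$|\Psi_\ell(v)-\Psi^I_\ell(v)|\le A\tau^{3/4}(1+|v|)\qquad(\ell\in I,\ v\in\mathbb R^N).$$
Then $m_n\le C$. Moreover, each $I$ has a vector $\tilde v$ with $|\tilde v-v_s|\le C\tau$ such that, for $\ell\in I$,
$$
|v_\ell-v_s|\le C\rho(\tau),\qquad\Big|v_\ell-v_s-\sum_{s<k\le\ell}M_k\Psi_k^I(\tilde v)\Big|\le C\tau^{3/4}.
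$$

*Proof.* **Step 1: finitely many martingales.** A *label* for $I$ consists of:

- a scale $m\in\{1,2,4,\dots,2^N\}$;
- a point $\tilde v$ in a fixed $m\tau$-net of $\{|v|\le m\}$, of size at most $(3/\tau)^N$;
- a sequence $\tilde\Psi$ from the list of $I$.

Given a label, define
$$
X_\ell=\sum_{s<k\le\ell}M_k\tilde\Psi_k(\tilde v),\qquad Y_k=\tilde\Psi_k(\tilde v+X_{k-1}).
$$
Consider on $I$ all sequences $u$ of the forms $\tilde\Psi_k(\tilde v)$, $Y_k-\tilde\Psi_k(\tilde v)$ and $Y_k-Y_k^+$, where $Y^+$ comes from a label of the parent of $I$. These are predictable, and there are at most $(2/\tau)^{CN}$ of them.

Apply (G1) to $r^{-1}u_k\mathbf 1\{|u_k|\le r\}$ for every power of two $r\in[2^{-N},4^N]$. Take $\lambda=C'\log(2/\tau)$ with $C'$ large, and sum the failure probabilities over all choices and all $I$. Typically, for all these sequences, all $r\in[2^{-N},4^N]$ and all $\ell\in I$,
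$$
\max_{s<k\le\ell}|u_k|\le r\quad\Longrightarrow\quad\Big|\sum_{s<k\le\ell}M_ku_k\Big|\le Cr\rho(\tau).\tag{8}
$$
In particular, every label satisfies
$$
|X_\ell|\le Cm\rho(\tau),\qquad\Big|\sum_{s<k\le\ell}M_kY_k-X_\ell\Big|\le Cm\rho(\tau)^2.\tag{9}
$$
The rest of the proof is deterministic, given (8) and (G2).

**Step 2: a short interval.** Let $I_0$ be a dyadic interval with left endpoint $s_0$ and a small constant length $\tau_0$. Let $m$ be the power of two in $[2m_{s_0},4m_{s_0})$, and suppose that $m\le2^N$. Give each dyadic $I\subseteq I_0$ the label formed by $m$, the net point nearest to $v_s$, and $\Psi^I$. Write $X^I,Y^I$ for its sequences. We prove by induction on $\ell\in I_0$ that
$$
m_\ell\le m,\qquad|v_\ell-v_s-X_\ell^I|\le m\tau^{3/4}\quad\text{for all dyadic } I\subseteq I_0\text{ containing }\ell.\tag{10}
$$

Assume this at all earlier indices. For $k\le\ell$ and any dyadic $I'\subseteq I_0$ of length $\sigma$ containing $k$, it gives
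$$
|\Psi_k(v_{k-1})-Y_k^{I'}|\le3Am\sigma^{3/4}.\tag{11}
$$
Telescope along the dyadic intervals containing $k$:
$$
\Psi_k(v_{k-1})-Y_k^I=\big(\Psi_k(v_{k-1})-Y_k^{\{k\}}\big)+\sum_{I':\,k\in I'\subsetneq I}\big(Y_k^{I'}-Y_k^{{\rm parent}(I')}\big).
$$
Multiply by $M_k$ and sum over $s<k\le\ell$. By (G2) and (11), the first term contributes at most $Cm\tau n^{-1/4}\le Cm\tau^{5/4}$. By (8) and (11), each $I'$ contributes at most $Cm\sigma^{3/4}\rho(\sigma)$. There are $\tau/\sigma$ intervals of length $\sigma$, and
$$\sum_{\text{dyadic }\sigma<\tau}\frac\tau\sigma\,\sigma^{3/4}\rho(\sigma)\le C\tau^{3/4}\rho(\tau).$$
Adding (9) and the perturbations $\tilde e_k$, we obtain
$$
|v_\ell-v_s-X^I_\ell|\le Cm\big(\tau^{3/4}\rho(\tau)+\rho(\tau)^2+\tau\big).
$$
Here $C$ does not depend on $\tau_0$, so the right side is at most $m\tau^{3/4}$ once $\tau_0$ is small. Taking $I=I_0$ and using (9) gives $|v_\ell-v_{s_0}|\le Cm\rho(\tau_0)\le m/2$, again for small $\tau_0$. Hence $m_\ell\le m$, which closes the induction.

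**Step 3: concatenation.** Apply Step 2 successively to the $1/\tau_0$ intervals of length $\tau_0$. The scale never exceeds $4^{1/\tau_0}(1+A)$, which is below $2^N$. Thus $m_n\le C$, and (9)–(10) give the conclusions for $\tau\le\tau_0$. For longer intervals, they follow from $m_n\le C$ and (9) by enlarging $C$. If $n<1/\tau_0$, then $m_n\le C$ follows directly from (G2), and the same argument applies. ∎

To use Lemma 1 for Jacobians, we must approximate $\operatorname{diag}\phi'(v_\ell)$ in operator norm. This requires approximating *every coordinate* of $v_\ell$ from a short list.

**Lemma 2.** For each dyadic $I$ there is a list of at most $(2/\tau)^{CN}$ predictable sequences $(\hat v_{\ell-1})_{\ell\in I}$ such that, typically, the following holds. For every solution of (7) with $\Psi_\ell=\phi$, and every $I$, some member of the list satisfies
$$\max_{\ell\in I}\|v_{\ell-1}-\hat v_{\ell-1}\|_\infty\le C\tau^{3/4}.$$

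*Proof.* Apply Lemma 1 with the one-element lists $\{\phi\}$. Together with (G2), it gives on every dyadic interval
$$
|v_\ell|\le C,\qquad|v_\ell-v_s-M_{s,\ell}\phi(v_s)|\le C\tau^{3/4},\qquad|v_\ell-v_s|\le C\sqrt\tau.\tag{12}
$$
Fix $I$ and round $v_s$ to a nearest point $\bar v\in\tau\mathbb Z^N$. By a volume comparison, there are at most $(C/\tau)^N$ possibilities. Put $r_\ell=v_\ell-v_s-M_{s,\ell}\phi(\bar v)$.

Let $I'$ be a descendant of $I$ of generation $j$, with length $\sigma=\tau2^{-j}$ and left endpoint $s'$. Let $s''$ be the left endpoint of its ancestor of generation $\lfloor j/2\rfloor$. Then
$$
\Delta_{I'}r=\big[\Delta_{I'}v-M_{I'}\phi(v_{s'})\big]+M_{I'}\big[\phi(v_{s'})-\phi(v_{s''})\big]+M_{I'}\big[\phi(v_{s''})-\phi(\bar v)\big].
$$
Sum squared Euclidean norms over the $2^j$ intervals $I'$. By (12) and (G2), the first term gives at most $CN\tau^{3/2}2^{-j/2}$, and the second at most $CN\tau^22^{-j/2}$.

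In the third term, the bracket has norm $|\cdot|$ at most $C\sqrt\tau$ and depends only on the ancestor. Apply (G3) to each of the at most $2^{j/2}$ ancestors. Altogether, the array $(\Delta_{I'}r)_{I'}$ splits as $P_j+Q_j$, where
$$
\|P_j\|_\infty\le C\tau2^{-j/2}\sqrt{j+1},\qquad\|Q_j\|^2\le C_1^2N\tau^{3/2}2^{-j/2}.
$$

Round the entries of $Q_j$ towards zero, to multiples of $\delta_j=C_1\tau^{3/4}2^{-j/8}$. The result is $\delta_j$ times an integer array with $2^jN$ entries. Its sum of squares, and hence its sum of absolute values, is at most $N2^{-j/4}$.

For $\lambda\ge1$ we have $\sum_{k\in\mathbb Z}e^{-\lambda|k|}\le1+4e^{-\lambda}$. Taking $\lambda=j+1$, the number of such arrays is at most
$$
\exp\big((j+1)N2^{-j/4}+4N2^je^{-j-1}\big).
$$
The product of these bounds over $j$ is at most $e^{CN}$.

Each $r_\ell$ is a sum of at most one increment from each generation. Replace these increments by the rounded arrays. This produces a path $\hat r$ from a deterministic list of size $e^{CN}$, with
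$$\|r_\ell-\hat r_\ell\|_\infty\le\sum_j(\delta_j+\|P_j\|_\infty)\le C\tau^{3/4}.$$
The sequences $\hat v_\ell=\bar v+M_{s,\ell}\phi(\bar v)+\hat r_\ell$ form the required list. ∎

### A.4 Uniform stability of nonlinear networks

We return to (5) and suppress the example index. Activities and errors determine each other through
$$z_0=Ux+e_0,\qquad z_\ell=\varsigma z_{\ell-1}+B_\ell\phi(z_{\ell-1})+e_\ell.$$
At a pair $(\theta,e)$, define
$$
D_\ell=\operatorname{diag}\phi'(z_{\ell-1}),\qquad J_{k,\ell}=(\varsigma \mathrm I+B_\ell D_\ell)\cdots(\varsigma \mathrm I+B_{k+1}D_{k+1}),\qquad J_{k,k}=\mathrm I,
$$
$$
\chi=\nabla l(f(z_L)),\qquad g_\ell=J_{\ell,L}^\top V^\top\chi/\gamma_0,\qquad\zeta_\ell=\sum_{1\le k\le\ell}B_k^\top g_k .
$$
The gradient of $l(f(z_L))$ in $e_\ell$ is $g_\ell/N$. Its gradient in $\theta$ at fixed $e$, multiplied by $N$, is
$$
G(\theta,e)=\Big(g_0x^\top,\ \big(g_\ell\,\phi(z_{\ell-1})^\top/\sqrt{NL}\big)_{\ell=1}^L,\ \chi z_L^\top/\gamma_0\Big).\tag{13}
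$$
Thus $G^{\rm BP}$ is the batch average of $G(\theta,0)$.

Let $\mathcal B_R=\{(\theta,e):|\theta-\theta^0|\le R,\ |e|_1\le R\}$, and set
$$
\kappa_j=\frac1L+|e_j|+\|B_j-B_j^0\|,\qquad\omega(k,\ell)=\sum_{k<j\le\ell}\kappa_j .
$$
By Cauchy–Schwarz, $\sum_j\|B_j-B_j'\|\le|\theta-\theta'|$ for any two parameter vectors. Hence $\omega(0,L)\le1+2R$ on $\mathcal B_R$.

**Proposition 2.** Fix $R$ and a bounded set of inputs. With overwhelming probability, for all these inputs, all $(\theta,e)\in\mathcal B_R$ and all $k<\ell$,
$$
|U|+|V|+\max_j|z_j|+\|J_{k,\ell}\|\le C,\qquad\sum_j\|B_j\|\le C\sqrt L,
$$
$$
|z_\ell-z_k|+\|J_{k,\ell}-\mathrm I\|+\Big\|\sum_{k<j\le\ell}B_j\Big\|\le C\rho(\omega(k,\ell)).
$$

*Proof.* The bounds involving only $U$, $V$ and the $B_j$ follow from Gaussian norm bounds, as in (G2). For MLPs they imply the others, because $L$ is fixed and $\omega(k,\ell)\ge1/L$. So let $\varsigma=1$.

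Split block $j$ into several steps. The first adds $B_j^0\phi(z_{j-1})$. The next $\lceil L\kappa_j\rceil$ steps add equal parts of $e_j+(B_j-B_j^0)\phi(z_{j-1})$. Each part has norm at most $C(1+|z_{j-1}|)/L$, and the block uses at most $3L\kappa_j$ steps. Append idle steps until the total is $n$, the least power of two above $3(1+2R)L$.

This gives a solution $v$ of (7) with $\Psi_\ell=\phi$. The matrices $M_\ell$ are $B_1^0,\dots,B_L^0$ interspersed with zeros. Their positions depend on $(\theta,e)$, but there are at most $2^n\le e^{6(1+2R)N}$ patterns. We can therefore choose $K$ so that the results of §A.3 hold for all patterns at once.

Lemma 1 now gives the bounds on $z$. To pass from dyadic to arbitrary intervals, use at most two dyadic intervals of each length.

Next apply Lemma 1, with a larger $A$ and no perturbations, to the linear maps $u\mapsto\mathbf 1\{\ell>k\}\,\phi'(v_{\ell-1})\odot u$. Since $\phi'$ is Lipschitz, Lemma 2 supplies the lists. Allowing every $k$ multiplies their size by at most $n$. The initial vector is arbitrary, so $J^0_{k,\ell}=(\mathrm I+B_\ell^0D_\ell)\cdots(\mathrm I+B^0_{k+1}D_{k+1})$ satisfies
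$$\|J^0_{k,\ell}-\mathrm I\|\le C\rho(\omega(k,\ell)).$$
Finally,
$$
J_{k,\ell}=J^0_{k,\ell}+\sum_{k<j\le\ell}J^0_{j,\ell}(B_j-B_j^0)D_jJ_{k,j-1}.
$$
The discrete Grönwall inequality gives $\|J_{k,\ell}\|\le C$, and then $\|J_{k,\ell}-J^0_{k,\ell}\|\le C\omega(k,\ell)$. ∎

We work on this event from now on, for finitely many fixed radii. On $\mathcal B_R$ it gives $\|\chi\|+|g_\ell|+|G|\le C$.

The quantity $\omega$ is additive, and $\rho(\omega)^2\le\omega\log(3+L)$. We also have $J_{k,\ell'}-J_{k,\ell}=(J_{\ell,\ell'}-\mathrm I)J_{k,\ell}$ and $g_\ell-g_{\ell'}=(J_{\ell,\ell'}-\mathrm I)^\top g_{\ell'}$. Hence
$$
\big\|(\mathbf 1\{\ell\ge k\}J_{k,\ell})_\ell\big\|_{\rm var}\lesssim1,\qquad\|z\|_{\rm var}+\|g\|_{\rm var}+\|\zeta\|_{\rm var}\lesssim\sqrt N.\tag{14}
$$
The bound on $\zeta$ is (V2), applied to $g$ and the partial sums of the $B_j$.

The sensitivity of the gradient is governed by the worst neuron, through
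$$H(\theta,e)=\max_i\,(1+\|z_{\cdot i}\|_{\rm var})(1+\|\zeta_{\cdot i}\|_{\rm var}).$$

**Lemma 3.** Let $(\theta,e),(\theta',e')\in\mathcal B_R$. Put $\delta=|\theta'-\theta|+|e'-e|_1$ and $H=H(\theta,e)$.

- (a) $\max_\ell|z'_\ell-z_\ell|\le C\delta$ and $\|z'-z\|_{\rm var}\lesssim\sqrt N\delta$.
- (b) The quantity $\max_\ell|g_\ell'-g_\ell|+|G'-G|$ is at most $C(1+\|\phi''\|_\infty\sqrt{NL})\delta$. It is also $\lesssim H\delta$.
- (c) If $\partial$ is the derivative in the single entry $(W_k)_{pq}$, then
$$\|\partial z\|_{\rm var}\lesssim\frac{|\phi(z_{k-1,q})|}{\sqrt{NL}},\qquad\|\partial G\|\lesssim H\,\frac{|\phi(z_{k-1,q})|+|g_{k,p}|}{\sqrt{NL}}.$$

*Proof.* Along the segment between the two pairs,
$$
\dot z_\ell=J_{0,\ell}(\dot Ux+\dot e_0)+\sum_{1\le k\le\ell}J_{k,\ell}\big(\dot B_k\phi(z_{k-1})+\dot e_k\big).\tag{15}
$$
The norms $|\cdot|$ of the terms in parentheses sum to at most $C\delta$. Proposition 2 and (14) give (a).

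Subtracting the two backward recursions gives
$$
g_k'-g_k=J_{k,L}'^\top(g'_L-g_L)+\sum_{\ell>k}J_{k,\ell-1}'^\top D_\ell'(B'_\ell-B_\ell)^\top g_\ell+\sum_{\ell>k}J_{k,\ell-1}'^\top(D'_\ell-D_\ell)(\zeta_\ell-\zeta_{\ell-1}).\tag{16}
$$
The first two terms have norm at most $C\delta$. For the third, use $\|D_\ell'-D_\ell\|\le C\|\phi''\|_\infty\sqrt N\delta$ and $\sum_\ell|B_\ell^\top g_\ell|\le C\sqrt L$. This gives the first bound on $g'-g$.

For the second bound, put $\psi_\ell=\phi'(z'_\ell)-\phi'(z_\ell)$. The function $(s,t)\mapsto\phi'(s+t)-\phi'(s)$ has partial derivatives bounded by $C|t|$ and $C$, respectively. Therefore
$$\|\psi_{\cdot i}\|_{\rm var}\le C(1+\|z_{\cdot i}\|_{\rm var})\,\|z'_{\cdot i}-z_{\cdot i}\|_{\rm var}.$$
Pair the third term of (16) with any $|u|=1$, and set $u_\ell=\mathbf 1\{\ell\ge k\}J'_{k,\ell}u$. By (V2) and (V3),
$$
\Big|\frac1N\sum_i\sum_\ell u_{\ell-1,i}\,\psi_{\ell-1,i}\,(\zeta_{\ell,i}-\zeta_{\ell-1,i})\Big|\lesssim\frac HN\sum_i\|u_{\cdot i}\|_{\rm var}\|z'_{\cdot i}-z_{\cdot i}\|_{\rm var}\lesssim H\delta .
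$$
The last step uses Cauchy–Schwarz, (V1), (14) and (a). Formula (13) transfers both bounds to $G$.

For (c), use (15) and the derivative form of (16). A change in $W_k$ enters them only through $(\partial B_k)\phi(z_{k-1})$ and $(\partial B_k)^\top g_k$. These vectors have Euclidean norms $|\phi(z_{k-1,q})|/\sqrt{NL}$ and $|g_{k,p}|/\sqrt{NL}$. The preceding estimates apply with these norms in place of $\sqrt N\delta$. ∎

Only the *unprimed* value of $H$ appears in Lemma 3. It is therefore enough to bound $H$ along BP training.

### A.5 No neuron dominates during BP training

**Lemma 4.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, let $u:\mathbb R^m\to\mathbb R^m$ be $C^1$, and let $\Lambda>0$. Let $S$ be a Borel set on which $\|u\|$, $|\operatorname{tr}\nabla u|$ and $\|\nabla u\|_F$ are at most $\Lambda$. Suppose also that $\|u(\xi)-u(\xi')\|\le\Lambda\|\xi-\xi'\|$ whenever $\xi,\xi'\in S$ and $\|\xi-\xi'\|\le1$. Then, for $\lambda>0$,
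$$\mathbb P\big(\xi\in S,\ |\xi\cdot u(\xi)|>2\Lambda \lambda\big)\le6e^{-\lambda}.$$

*Proof.* Let $s=\pm1/(2\Lambda)$. The map $\xi\mapsto\xi-su(\xi)$ is injective on $S$. Indeed, two points with the same image are at distance at most $1$, and the Lipschitz bound then forces them to coincide.

On $S$ we have $\|s\nabla u\|_F\le\frac12$. The series for the logarithm gives
$$\log\det(\mathrm I-s\nabla u)\ge-\tfrac12-\sum_{k\ge2}2^{-k}/k\ge-\tfrac34.$$
The image of $S$ has Gaussian measure at most one, so changing variables yields
$$
1\ge\mathbb E\big[\mathbf 1_S\,e^{s\xi\cdot u-s^2\|u\|^2/2}\det(\mathrm I-s\nabla u)\big]\ge e^{-1}\,\mathbb E\big[\mathbf 1_S\,e^{s\xi\cdot u}\big].
$$
Apply Markov's inequality for both signs of $s$. ∎

**Proposition 3.** Let $\theta^t$ be the BP iterates, and fix $T$. With overwhelming probability, for every example and every $t\le T$, at $(\theta^t,0)$,
$$
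\max_i\Big(\|z_{\cdot i}\|_{\rm var}+\|\zeta_{\cdot i}\|_{\rm var}+\max_\ell|g_{\ell,i}|\Big)\lesssim1.\tag{17}
$$
In particular, $H(\theta^t,0)\lesssim1$.

*Proof.* Let $C(R)$ be the bound on $|G|$ in $\mathcal B_R$. Define $R_0=1$ and $R_{t+1}=R_t+\eta_0\gamma_0^2C(R_t)$. On the event of Proposition 2 for these radii, every BP run started within distance $1$ of $\theta^0$ is within distance $R_t$ after $t$ steps. Intersect this event with the event that all entries of $U^0$ and $V^0$ are at most $\log N$ in absolute value.

We induct on $t$. Let $\mathcal G$ be the set of initialisations in this intersection for which (17) holds at all earlier steps. It has overwhelming probability.

**Step 1: consequences of earlier steps.** The following hold on $\mathcal G$.

(i) A change of Euclidean size $r\le1$ in $\theta^0$ changes $\theta^t$ by $\lesssim r$ in Euclidean norm. This follows by iterating Lemma 3(b).

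(ii) The entries of $U^t$ and $V^t$ are $\lesssim1$, and those of $B^t_\ell-B_\ell^0$ are $\lesssim1/(NL)$. This follows from (13) and (17).

(iii) If $\partial$ is the derivative in any one entry of any $W_k^0$, then $\|\partial(\theta^t-\theta^0)\|\lesssim(NL)^{-1/2}$. To see this, write $\theta^s=\theta^0+(\theta^s-\theta^0)$. For $s<t$, Lemma 3(b,c) gives
$$\|\partial(\theta^{s+1}-\theta^0)\|\lesssim\|\partial(\theta^s-\theta^0)\|+(NL)^{-1/2}.$$

Below, $z$, $g$, $\zeta$ and $J$ are evaluated at $(\theta^t,0)$ and regarded as functions of $\theta^0$. They are $C^1$ functions. Fix a neuron $i$. Let $I$ be a dyadic interval intersected with $\{1,\dots,L\}$, containing $\tau L$ layers.

**Step 2: the forward path.** Let $\xi=((W_k^0)_{iq})_{k\in I,\,q\le N}$, and condition on all other initial weights. Put $u_{kq}=\phi(z_{k-1,q})/\sqrt{NL}$, so that
$$\xi\cdot u=\sum_{k\in I}\big(B_k^0\phi(z_{k-1})\big)_i .$$
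Let $S$ be the corresponding section of $\mathcal G$. On $S$ we have $\|u\|\le C\sqrt\tau$. By (i) and Lemma 3(a), the Lipschitz condition of Lemma 4 holds with constant $\lesssim\sqrt\tau$.

By (iii) and Lemma 3(a,c),
$$
\|\partial_{kq}z\|_{\rm var}\lesssim Q_{kq}:=\frac{1+|\phi(z_{k-1,q})|}{\sqrt{NL}},\qquad\sum_{k\in I,\,q}Q_{kq}^2\le C\tau .
$$
Hence $|\partial_{kq}u_{k'j}|\lesssim Q_{kq}/\sqrt{NL}$. By Cauchy–Schwarz, the trace and Frobenius norm of $\nabla u$ are $\lesssim\tau\le\sqrt\tau$.

Apply Lemma 4 with $\lambda=\log^2N$, and take a union bound over $i$, $I$ and the examples. With overwhelming probability, all the sums $\xi\cdot u$ are $\lesssim\sqrt\tau$ in absolute value. By (6), the partial sums of $(B^0_k\phi(z_{k-1}))_i$ have variation norm $\lesssim1$.

By (ii), replacing $B_k^0$ with $B_k^t$ changes each summand by $\lesssim1/L$, and $|z_{0,i}|\lesssim1$. Thus $\|z_{\cdot i}\|_{\rm var}\lesssim1$ for both architectures. Add this bound, for all $i$, to the definition of $\mathcal G$.

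**Step 3: the backward path.** Now take $\xi=((W_k^0)_{pi})_{k\in I,\,p\le N}$ and $u_{kp}=g_{k,p}/\sqrt{NL}$, so that
$$\xi\cdot u=\sum_{k\in I}\big(B_k^{0\top}g_k\big)_i .$$
Again $\|u\|\le C\sqrt\tau$ on the section of $\mathcal G$.

Step 2 and (14) give the crude bound $H\lesssim\sqrt N$. By (i) and Lemma 3(b), a change of size $r\le1$ in $\xi$ changes each $g_k$ by $\lesssim Hr/\sqrt N\lesssim r$ in the norm $|\cdot|$. The Lipschitz condition therefore holds with constant $\lesssim\sqrt\tau$.

For the derivatives, put $Q_{kp}=(1+|g_{k,p}|)/\sqrt{NL}$. Step 2, (iii) and Lemma 3(a,c) give $\|\partial_{kp}z\|_{\rm var}\lesssim Q_{kp}$. In the derivative form of (16) for $g_{k'}$, the first two terms have Euclidean norm $\lesssim Q_{kp}$. Coordinate $j$ of the third term is
$$
\sum_{i'}\sum_{\ell>k'}(J_{k',\ell-1})_{i'j}\,\phi''(z_{\ell-1,i'})\,\partial_{kp}z_{\ell-1,i'}\,(\zeta_{\ell,i'}-\zeta_{\ell-1,i'}).
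$$
By Step 2, (V1)–(V3) and Cauchy–Schwarz, its absolute value is $\lesssim\pi_{k'j}Q_{kp}$, where
$$
\pi_{k'j}^2=\sum_{i'}\big\|\big(\mathbf 1\{\ell\ge k'\}(J_{k',\ell})_{i'j}\big)_\ell\big\|_{\rm var}^2\,\|\zeta_{\cdot i'}\|_{\rm var}^2 .
$$
Apply (V1) and (14), first to each row of $J_{k',\cdot}$ and then to $\zeta$. This gives
$$\sum_j\pi_{k'j}^2\lesssim\sum_{i'}\|\zeta_{\cdot i'}\|^2_{\rm var}\lesssim N.$$

We have shown that $|\partial_{kp}u_{k'j}|\lesssim P_{k'j}Q_{kp}$, where $P_{k'j}=(1+\pi_{k'j})/\sqrt{NL}$. Both $P$ and $Q$ have sum of squares $\lesssim\tau$. The trace and Frobenius norm of $\nabla u$ are therefore $\lesssim\tau$. As in Step 2, Lemma 4, (6) and (ii) yield $\|\zeta_{\cdot i}\|_{\rm var}\lesssim1$ for all $i$, with overwhelming probability.

Finally, $|g_{L,i}|\lesssim1$ by (ii), and
$$g_{\ell-1,i}=\varsigma g_{\ell,i}+\phi'(z_{\ell-1,i})(\zeta_{\ell,i}-\zeta_{\ell-1,i}).$$
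Facts (V2) and (V3) give $|g_{\ell,i}|\lesssim1$, completing the induction. ∎

### A.6 Derivation of the convergence results

**Lemma 5.** With overwhelming probability, the following hold for all $|\theta-\theta^0|\le R$ and all examples.

- (a) If $\mathcal F(z,\theta)\le\mathcal F(h,\theta)$, then $|e|_1\le CL/N$ and $\mathcal F(z,\theta)\ge\mathcal F(h,\theta)-CL/N$.
- (b) If $z$ is an $\varepsilon$-equilibrium, then $|N\nabla_\theta\mathcal F(z,\theta)-G(\theta,e)|\le C\varepsilon$.

*Proof.* Cauchy–Schwarz gives
$$\frac12\sum_\ell\|e_\ell\|^2\ge \frac{N|e|_1^2}{2(L+1)}.$$
By Proposition 2, $\mathcal F(h,\theta)\le C$. Since $l\ge0$ and $L\le N$, the hypothesis of (a) implies $|e|_1\le R'$ for a constant $R'\ge R$.

On $\mathcal B_{R'}$ we have $|g_\ell|\le C$, so the loss is $C$-Lipschitz in $|e|_1$. Therefore
$$
\frac{N|e|_1^2}{2(L+1)}\le l(f(h_L))-l(f(z_L))\le C|e|_1 .
$$
Both claims in (a) follow.

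For (b), let $r_\ell=\nabla_{z_\ell}\mathcal F$. Then $r_L=e_L+g_L/N$, and $r_\ell=e_\ell-J_{\ell,\ell+1}^\top e_{\ell+1}$ for $\ell<L$. Solving backwards gives
$$
e_\ell+g_\ell/N=\sum_{k\ge\ell}J_{\ell,k}^\top r_k,\qquad\text{so}\qquad|Ne_\ell+g_\ell|\le C\sqrt{NL}\,\|r\|\le C\varepsilon.\tag{18}
$$
Differentiating (1) shows that $N\nabla_\theta\mathcal F$ is (13) with $g_\ell$ replaced by $-Ne_\ell$. ∎

**Proof of Theorem 3.** The energy bound is Lemma 5(a), applied to a global minimiser. The gradients are bounded by Lemma 5(b) and $|G|\le C$. For their difference, combine Lemma 5(b) with the first bound of Lemma 3(b), applied to $(\theta,0)$ and $(\theta,e)$ with $\delta\le CL/N$. ∎

**Proof of Theorem 2.** Applying Theorem 3 for $T$ successive radii keeps both trajectories in a ball of constant radius. Let $\delta_t=|\theta_{\rm PC}^t-\theta_{\rm BP}^t|$, and let $e$ be the errors of an equilibrium selected at $\theta^t_{\rm PC}$.

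Apply Lemma 3(b) with unprimed pair $(\theta_{\rm BP}^t,0)$ and primed pair $(\theta^t_{\rm PC},e)$. By Proposition 3 and Lemma 5,
$$
|G^{\rm PC}(\theta^t_{\rm PC})-G^{\rm BP}(\theta^t_{\rm BP})|\lesssim\delta_t+L/N+\varepsilon .
$$
Thus $\delta_{t+1}\lesssim\delta_t+L/N+\varepsilon$. Since $\delta_0=0$ and $T$ is fixed, $\delta_t\lesssim L/N+\varepsilon$ for all $t\le T$.

The same lemma gives $|G^{\rm BP}(\theta^t_{\rm PC})-G^{\rm BP}(\theta^t_{\rm BP})|\lesssim\delta_t$, which yields the comparison at equal weights. Lemma 3(a) controls the features, and hence the predictions. ∎

**Proof of Theorem 4.** Write $V=w^\top$, and let $f$ be the forward output on one example. Since $w$ is independent of $h_L$, we have $f\to0$ and $|w|\to1$ in probability. We treat a target $y>0$. The other sign is symmetric.

*Energy.* By Proposition 2, there is $\kappa\in(0,1)$ such that $\|J_{k,L}-\mathrm I\|\le\frac12$ at $(\theta^0,e)$ whenever $L-k\le\kappa L$ and $|e|_1\le\kappa$. The number $m$ of such indices $k$ lies in $[\kappa L,2L]$.

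Set $e_k=sw/N$ at these indices and $e_k=0$ elsewhere, where $s>0$ is a small constant. By (15), the output increases by between $\frac12$ and $\frac32$ times $ms|w|^2/(\gamma_0N)$. The loss therefore falls by at least $ms/(CN)$, while the errors cost at most $Cms^2/N$. For small $s$, the energy gap is at least $L/(CN)$.

*Gradient.* Let $f'$ be the output at a global minimiser. We have $f'\le y$, since otherwise shrinking $e$ until the output equals $y$ would lower the energy. By convexity of the loss, the energy gap is at most $(y-f)(f'-f)$. Hence $f'-f\ge L/(CN)$.

By (18), $|e|_1\le C(y-f')$. Lemma 3(a) then gives $f'-f\le C(y-f')$, and so $y-f'\ge1/C$.

Now pair the readout block of this example's PC–BP gradient difference with $w$. By (13), the result is
$$
(f'-y)f'-(f-y)f=(f'-f)(f'-y+f)\le-\frac{L}{CN}.
$$
This sign is the same for every example, including those with negative targets. The bound therefore survives averaging. ∎

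**Proof of Proposition 1.** The Hessian of $\mathcal F$ in $z$ is the sum of three terms:

- $(\nabla_ze)^\top\nabla_ze$;
- diagonal blocks $-\operatorname{diag}\big(\phi''(z_{\ell-1})\odot B_\ell^\top e_\ell\big)$;
- the last-layer block $V^\top(\nabla^2l)V/(\gamma_0N)^2$.

On the set $\{\mathcal F\le\mathcal F(h,\theta)+1\}$ we have $\|e_\ell\|\le C$. Also $\|B_\ell\|+|V|\le C$. The Hessian therefore has norm at most a constant $C_2$ on this set.

Take $\beta_0=1/C_2$. By Taylor's theorem, a gradient step from a point with $\mathcal F\le\mathcal F(h,\theta)$ cannot reach the boundary of the set, and lowers the energy by at least $\frac\beta2\|\nabla_z\mathcal F\|^2$. By Lemma 5(a), the total decrease is at most $CL/N$. Hence one of the first $K$ iterates satisfies
$$NL\,\|\nabla_z\mathcal F\|^2\le \frac{CL^2}{\beta K}.\qquad∎$$

### A.7 Derivation of width and depth scalings for nonlinear PCNs

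We prove Theorem 1. Rescale each weight matrix to have standard Gaussian entries. Its learning rate becomes $\eta_0\gamma^2N^{b_\ell-c}$, and by (3) the output becomes $f=w\cdot h_L/(\gamma\sqrt N)$.

The hidden layers are those of (5), with activation $L^{1/2-\alpha}\phi$. This prefactor is bounded, so the preceding upper bounds apply. In this subsection, $\phi$ denotes the original activation. Put $p_\ell=J_{\ell,L}^\top w$ at the forward pass. Let $p'_\ell$ and $\chi'=f(z_L)-y$ be evaluated at the PC minimiser.

**Step 1: inference barely changes the hidden quantities.** Take $e_L=-w(w\cdot h_L)/\|w\|^2$ and all other errors zero. This gives output zero and energy
$$\frac{(w\cdot h_L)^2}{2\|w\|^2}+\frac{y^2}2,$$
which is bounded in probability, whatever the value of $d$. The minimiser therefore has $|e|_1=O_{\mathbb P}(\sqrt{L/N})$.

As functions of the rescaled weights and of $e$, the vectors $z_\ell$ and $p'_\ell$ do not involve $d$. We may therefore estimate them in the mean-field network. There $g_\ell=\chi p_\ell/\gamma_0$ with $\chi\to-y\ne0$, and the errors change $\chi$ by at most $C|e|_1$. Lemma 3 and Proposition 3 at $t=0$ give
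$$
\max_\ell\big(|z_\ell-h_\ell|+|p_\ell'-p_\ell|\big)\lesssim|e|_1 .\tag{19}
$$
The left side tends to zero in probability, because $L\le N^{1-\nu}$.

**Step 2: non-degeneracy.** For MLPs, we use the standard fixed-depth limits (Yang, 2020). With $Z$ standard Gaussian, set $q_0=\|x\|^2$ and $q_{\ell+1}=\mathbb E\,\phi(\sqrt{q_\ell}Z)^2$. Then, in probability,
$$|h_\ell|^2\to q_\ell,\qquad|\phi(h_\ell)|^2\to q_{\ell+1},\qquad|p_\ell|^2\to\prod_{k=\ell}^{L-1}\mathbb E\,\phi'(\sqrt{q_k}Z)^2.$$
All these limits are positive, since $\phi$ is non-constant.

For residual networks, condition on $w$ and $h_0$. Both $\langle w,J_{0,\ell}w\rangle$ and $\langle h_0,h_\ell\rangle$ are martingales in $\ell$. The quantities $\mathbb E|J_{0,\ell}w|^2$ and $1+\mathbb E|h_\ell|^2$ grow by a factor of at most $1+C/L$ per layer. Each martingale thus has total variance $O(1/N)$ when $|w|$ and $|h_0|$ are bounded. It follows that $\langle p_0,w\rangle\to1$ and $\langle h_0,h_L\rangle\to\|x\|^2$.

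Hence $|p_0|$ and $|h_L|$ are bounded below. So is every $|p_\ell|$, because $p_0=J_{0,\ell}^\top p_\ell$. Finally, $|\phi(h_0)|$ has a positive limit. By Proposition 2, $|\phi(h_\ell)|$ is bounded below for $\ell\le\kappa L$, with $\kappa>0$ a small constant. Therefore
$$\frac1L\sum_{\ell=1}^L|p_\ell|^2|\phi(h_{\ell-1})|^2=\Theta(1).$$

**Step 3: combining constraints.** Stationarity gives $e_\ell=-\chi'p_\ell'/(\gamma\sqrt N)$. Writing $\dot f_\ell$ for the contribution of $W_\ell$ to $\dot f$, we obtain exactly
$$
\begin{aligned}
\dot f_0&=-\eta_0N^{b_0-c}\chi'\,\|x\|^2\langle p_0,p_0'\rangle,\\
\dot f_\ell&=-\eta_0N^{b_\ell-c}\chi'\,L^{-2\alpha}\langle p_\ell,p'_\ell\rangle\langle\phi(h_{\ell-1}),\phi(z_{\ell-1})\rangle\qquad(1\le\ell\le L),\\
\dot f_{L+1}&=-\eta_0N^{b_{L+1}-c}\chi'\,\langle h_L,z_L\rangle,\\
\dot h_0&=-\eta_0N^{b_0-c}\chi'\,\|x\|^2\,\gamma_0N^{d-1/2}\,p_0' .
\end{aligned}
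$$

Suppose the desiderata hold. By Steps 1 and 2, $|\dot h_0|/|\dot f_0|=\Theta(N^{d-1/2})$, so $d=1/2$. Then $\chi'\to-y$ by (19). Desideratum 1 at fixed $L$ now gives $b_\ell=c$ for all $\ell$. The residual branches together contribute $\Theta(L^{1-2\alpha})$, so growing depth forces $\alpha=1/2$.

Conversely, assume (4). The displayed formulas give Desideratum 1. Theorem 3 and Lemma 3(a) give $\max_\ell|\dot h_\ell|\le C$. For the lower bound, the chain rule and (19) give, uniformly in $\ell$,
$$
\frac{\langle p_\ell,\dot h_\ell\rangle}{\gamma_0}=\sum_{k=0}^\ell\dot f_k=-\eta_0\chi'\Big(\|x\|^2|p_0|^2+L^{-2\alpha}\sum_{k=1}^\ell|p_k|^2|\phi(h_{k-1})|^2+o_{\mathbb P}(1)\Big).
$$
The right side is bounded away from zero and $|p_\ell|\le C$. Hence $\min_\ell|\dot h_\ell|$ is bounded below, which proves Desideratum 2.

For BP, the same formulas hold with $z=h$ and without primes. The same argument therefore gives the same condition (4). ∎
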